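\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}

\newcommand{\genmem}{\mathsf{GenMem}}
\newcommand{\chrmem}{\mathsf{ChrMem}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\toll}{\mathsf{Toll}}
\newcommand{\RL}{\mathsf{RL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}

\title{General and chromatic memory for conditions that count colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy gave a winning condition over finitely many colors whose general memory complexity is finite and whose chromatic memory complexity is infinite. We ask whether this can happen for a condition that only counts colors. A condition is \emph{counting} if it ignores bounded errors in the running counts of colors, or of transitions of a fixed finite automaton. It is \emph{homogeneous} if it also ignores rescaling of these counts. We show that, over finite arenas, every homogeneous condition either has optimal strategies built on the latest appearance record, or requires $\Omega(n)$ states of general memory in arenas with $n$ nodes. Hence no Boolean combination of $\omega$-regular conditions, mean-payoff conditions and energy conditions with unspecified initial credit gives an infinite separation. Rescaling matters: we construct a counting condition over 4 colors with general memory complexity 2 and infinite chromatic memory complexity.
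\end{abstract}

\section{Introduction}

A strategy in a game on a graph is regarded as simple if a small automaton can implement it. This automaton, called a memory structure, watches the play, and the strategy chooses its move from the current node and the current state of the automaton. A \emph{general} memory structure reads the edges of the play. A \emph{chromatic} one reads only their colors, so it can be designed before the graph is known.

We consider deterministic turn-based games of infinite duration between Protagonist and Antagonist. All arenas are finite, and their edges are colored by elements of a finite set $C$. Protagonist wants the sequence of colors to belong to a winning condition $W\subseteq C^\omega$. Let $\genmem(W)$ be the least number of states of general memory that lets her play optimally in every arena, or $+\infty$ if there is no such number. Define $\chrmem(W)$ in the same way for chromatic memory. Let $\gen_W(n)$ be the analogue of $\genmem(W)$ for arenas with at most $n$ nodes.

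\subsection*{Around the Rope Ladder}

Kopczy\'nski~\cite{kop} asked whether $\genmem(W)$ always equals $\chrmem(W)$. Casares~\cite{casares} found Muller conditions for which it does not, and Casares, Colcombet and Lehtinen~\cite{ccl} made the gap exponential. For $\omega$-regular conditions both quantities are finite~\cite{bl}. Kozachinskiy~\cite{koz} then showed that the gap can be infinite. In his Rope Ladder condition, the colors are monotone maps of a partially ordered set of width 2, and Protagonist has to keep a point bounded while these maps are applied to it. The maps do not commute, so the position of the point depends on the order of the colors.

Muller, mean-payoff and energy conditions are of a different kind. They look only at how many times each color has occurred so far. Still, their Boolean combinations can be very complicated, and games with Boolean combinations of mean-payoff conditions are undecidable~\cite{velner}. This suggests a question which, as far as we know, has not been asked.

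\begin{question}\label{q}
Can a winning condition that only counts colors have finite general and infinite chromatic memory complexity?
\end{question}

To include all $\omega$-regular conditions, we allow counting the transitions of an automaton. Let $T=(Q,q_0,\delta)$ be a complete deterministic finite automaton over $C$ in which all states are reachable, and let $\Delta=Q\times C$ be its set of transitions. For $\alpha\in C^\omega$, let $\psi_n(\alpha)\in\mathbb{N}^\Delta$ record how many times each transition is used while $T$ reads the first $n$ colors of $\alpha$. For a positive integer $\lambda$, write
\[
\alpha\sim_\lambda\beta \quad\iff\quad \sup_n\|\lambda\psi_n(\alpha)-\psi_{\lambda n}(\beta)\|<+\infty .
\]

\begin{definition}
A condition $W$ is \textbf{counting} over $T$ if $\alpha\sim_1\beta$ implies $\alpha\in W\iff\beta\in W$. It is \textbf{homogeneous} over $T$ if the same holds with $\sim_\lambda$ for every $\lambda$.
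\end{definition}

If $T$ has one state, we are just counting colors. A counting condition is then homogeneous if and only if it is unaffected by writing every color $\lambda$ times in a row, for every $\lambda$.

The relation $\sim_\lambda$ preserves the set of transitions used infinitely often. So every $\omega$-regular condition is homogeneous over a deterministic Muller automaton for it. Next, give the colors real weights, and let $s_n$ be the weight of the first $n$ colors. If $\alpha\sim_\lambda\beta$, then $s_{\lambda n}(\beta)=\lambda s_n(\alpha)+O(1)$. Hence every condition on $\liminf s_n/n$ and $\limsup s_n/n$ is homogeneous. So is the energy condition with unspecified initial credit, $\inf_n s_n>-\infty$. Taking products of automata, we see that Boolean combinations of homogeneous conditions are homogeneous. Conditions with an exact threshold on $s_n$, such as $\inf_n s_n\ge0$, are in general not counting, and our results do not cover them.

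Our main result answers Question~\ref{q} negatively for homogeneous conditions. It also shows that their memory cannot be unbounded and yet sublinear.

\begin{theorem}\label{gap}
Let $C$ be finite and let $W\subseteq C^\omega$ be counting over $T=(Q,q_0,\delta)$. Assume at least one of the following:
\begin{enumerate}[(a)]
\item $W$ is homogeneous over $T$;
\item whenever a finite graph has an infinite path from a node $v$ whose coloring is outside $W$, it has an ultimately periodic such path from $v$.
\end{enumerate}
Then exactly one of the following holds:
\begin{enumerate}[(1)]
\item every finite arena has an optimal strategy built on the latest appearance record of the transitions of $T$, and so $\chrmem(W)\le |Q|\cdot(|Q||C|)!$;
\item there is $\varepsilon>0$ such that $\gen_W(n)\ge\varepsilon n$ for all $n$.
\end{enumerate}
\end{theorem}

The latest appearance record is the chromatic memory structure that Gurevich and Harrington~\cite{gh} introduced for Muller conditions. Factorially many states are already needed for those conditions~\cite{djw}. The linear bound in (2) cannot be improved either (Remark~\ref{linear}). No topological assumption on $W$ is made.

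Assumption (b) holds when $\genmem(\lnot W)$ is finite, where $\lnot W=C^\omega\setminus W$. We therefore obtain the following.

\begin{corollary}
Let $C$ be finite.
\begin{enumerate}[(i)]
\item If $W$ is a Boolean combination of $\omega$-regular conditions, mean-payoff conditions and energy conditions with unspecified initial credit, then $\genmem(W)<+\infty$ implies $\chrmem(W)<+\infty$.
\item If $W$ is counting and $\genmem(W)$, $\genmem(\lnot W)$ are finite, then $\chrmem(W)$, $\chrmem(\lnot W)$ are finite.
\end{enumerate}
\end{corollary}

Part (ii) says that Problem~3 of~\cite{koz} has no solution among counting conditions. Without (a) and (b), however, the answer to Question~\ref{q} is positive.

\begin{theorem}\label{sep}
There is a condition $W$ over 4 colors that is counting over the one-state automaton and has $\genmem(W)=2$ and $\chrmem(W)=+\infty$.
\end{theorem}

We call this $W$ the ``Toll'' condition. Like every counting condition over one state, it is prefix-independent, a property requested in Problem~2 of~\cite{koz}. Invariance under repeating colors does not prevent the separation on its own either (Remark~\ref{stutter}). Thus the two symmetries in the definition of homogeneity exclude the separation together, while neither does so alone.

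Let us sketch the proof of Theorem~\ref{gap}. To a strongly connected graph we attach the cone generated by the counts of its cycles. We start with a graph in which all paths are winning and extend it to a maximal compatible collection of such graphs. Suppose that the memory is sublinear. Then Protagonist cannot take a very long detour at a prescribed rate: she either never takes it or takes it far too often. We deduce that the cone of the maximal collection is cut out of a cone of nonnegative vectors by at most one half-space. On the boundary we repeat the argument in a smaller dimension. In the end, any two states of a strategy with the same node and the same record can be merged.

Several earlier works are close to ours. Kopczy\'nski~\cite{kop} proved positionality for certain conditions defined by convex sets of color frequencies. Le Roux, Pauly and Randour~\cite{lpr} gave sufficient conditions for Boolean combinations to preserve finite-memory determinacy. Casares and Ohlmann~\cite{co1,co2} characterized general and chromatic memory, with uncolored edges allowed, by universal graphs and by automata. These characterizations do not bound one kind of memory in terms of the other. Le Roux~\cite{leroux} and Kozachinskiy~\cite{state} convert general memory into chromatic memory at a cost that depends on the arena. A linear threshold also appears in~\cite{mild}, where it concerns passing from one-player to two-player games.

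We borrow some ideas. Arenas with a long optional detour are standard in lower bounds for energy parity games~\cite{cd}. Nested half-spaces occur in the study of multi-dimensional energy games~\cite{jls}. Saturating a winning graph and redirecting its edges follows Ohlmann's structuration technique~\cite{ohlmann}. The order in Section~\ref{sec:upp} is a variant of the ladder of~\cite{koz}.

Section~\ref{sec:prel} contains preliminaries. Theorem~\ref{gap} is proved in Sections~\ref{sec:dom} and~\ref{sec:gap}. The Toll condition is defined in Section~\ref{sec:def} and analyzed in Sections~\ref{sec:upp} and~\ref{sec:low}.

\subsection*{Further open questions}

Our proof gives no algorithm for telling the two cases of Theorem~\ref{gap} apart.

\begin{problem}
Given a Boolean combination of $\omega$-regular and mean-payoff conditions with rational weights and thresholds, can one decide whether its general memory complexity is finite?
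\end{problem}

Counting means multiplying in a free abelian group. It would also be interesting to know whether Theorem~\ref{gap} has an analogue for nilpotent groups.

\section{Preliminaries}\label{sec:prel}

\textbf{Notation.} We write $\|\cdot\|$ for the $\ell_1$-norm. A \emph{graph} has finitely many nodes, and its edges are triples $(s,c,t)$ consisting of a source, a color and a target. The number of nodes of $G$ is $|G|$. Closed paths are non-empty, and a \emph{cycle} is a simple closed path. A \emph{bottom part} of a graph is a strongly connected component that no edge leaves.

Suppose that edges have real weights and that all cycles have nonnegative weight. Then there is a \emph{potential} $\varphi$ on the nodes such that every edge from $s$ to $t$, of weight $w$, has nonnegative \emph{reduced weight} $w+\varphi(s)-\varphi(t)$. For integer weights, $\varphi$ can be taken integer.

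\subsection{Arenas, strategies and memory}

An \emph{arena} is a graph in which every node has an outgoing edge and belongs to one of the players. A \emph{subarena} is an induced subgraph that is itself an arena. A strategy of Protagonist assigns, to each finite path ending in one of her nodes, an edge leaving that node. It is \emph{winning from} $v$ if all infinite paths from $v$ consistent with it are colored by elements of $W$. It is \emph{optimal} if it is winning from every node from which some strategy is.

A \emph{memory structure} is a deterministic finite automaton that reads edges. It is \emph{chromatic} if its transitions depend only on the colors of the edges. A strategy is \emph{built on} a memory structure if its moves depend only on the current node and on the state reached after reading the play. Strategies with one state are \emph{positional}.

\subsection{Strategy graphs}

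A \emph{strategy graph} for an arena $\mathcal A$ is a strongly connected graph $G$ with at least one edge, together with a color-preserving homomorphism to $\mathcal A$. We require that if a node $z$ lies above an Antagonist's node $v$, then every edge leaving $v$ is the image of an edge leaving $z$. The \emph{width} of $G$ is the largest number of its nodes above one node of $\mathcal A$. We call $G$ \emph{winning} if all its infinite paths project to winning paths.

Suppose that the set of winning paths is unaffected by adding and removing finite prefixes. Then a finite-memory strategy that wins from some node yields a winning strategy graph. Indeed, take a bottom part of the graph of reachable pairs (node, state). The following converse is standard.

\begin{lemma}\label{attr}
Let the set of winning paths of $\mathcal A$ be unaffected by adding and removing finite prefixes. Assume that every subarena in which Protagonist wins from some node has a winning strategy graph of width at most $k$. Then $\mathcal A$ has an optimal strategy with $k$ states of general memory.
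\end{lemma}

\begin{proof}
We use induction on $|\mathcal A|$. If Protagonist wins from no node, there is nothing to prove. Otherwise, let $G$ be a winning strategy graph of width at most $k$, and let $D$ be its image. For each $v\in D$, let the $k$ states name the nodes of $G$ above $v$, with repetitions if necessary. Inside $D$, Protagonist follows $G$. Such a play stays in $D$ and is winning, whatever the state on entering $D$.

Let $X$ be the set of nodes from which she can force a visit to $D$. On $X\setminus D$ she does so positionally. The complement of $X$ is empty or a subarena, and she has no edge from it into $X$. There she uses the strategy given by induction. If she wins in $\mathcal A$ from $v\notin X$, then she wins from $v$ in this subarena. So the plays from $v$ that avoid $X$ are winning, and so are those that enter $X$.
\end{proof}

\section{Comparing Graphs by Their Counts}\label{sec:dom}

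Fix $T$. A graph is \emph{over $T$} if each node carries a state of $T$, and each edge of color $c$ from a node with state $q$ leads to a node with state $\delta(q,c)$. Such an edge \emph{reads} the transition $(q,c)$. The \emph{count} $\psi(p)\in\mathbb N^\Delta$ of a finite path $p$ records how many times $p$ reads each transition. Note that $\|\psi(p)\|$ is the length of $p$.

A \emph{component} is a strongly connected graph over $T$ with at least one edge. A \emph{subcomponent} is a subgraph, not necessarily induced, that is a component. Let $\Gamma(G)$ be the convex cone generated by the counts of the cycles of $G$, and let $\Gamma^\circ(G)$ be its relative interior. We say that $G$ \emph{lies in} a subspace $U\subseteq\R^\Delta$ if $\Gamma(G)\subseteq U$. A nonnegative circulation is a nonnegative combination of cycles. It follows that a closed path through all edges of $G$ has its count in $\Gamma^\circ(G)$.

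We use the usual \emph{stack decomposition} of a path. Push its edges on a stack one by one, and whenever the top edges form a cycle, pop this cycle. The stack always holds fewer than $|G|$ edges. In particular, the count of a finite path is within $|G|$ of $\Gamma(G)$.

A path $p'$ \emph{tracks} a path $p$ with factor $\lambda$ and error $D$ if for every finite prefix $r$ of $p$ there is a finite prefix $r'$ of $p'$ with $\|\lambda\psi(r)-\psi(r')\|\le D$. If $p'$ is infinite, then after doubling $D$ we may take $r'$ to be exactly $\lambda$ times as long as $r$.

\begin{definition}
A component $G$ \textbf{dominates} a component $H$, written $H\preceq G$, if there are a positive integer $\lambda$ and a number $D$ such that every infinite path of $H$ is tracked by an infinite path of $G$ with factor $\lambda$ and error $D$.
\end{definition}

Domination is transitive. It holds whenever $H$ has a homomorphism to $G$ preserving states and colors. It implies $\Gamma(H)\subseteq\Gamma(G)$, as one sees by tracking a cycle repeated forever.

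If the factor $\lambda$ witnesses $H\preceq G$, then so does each multiple $R\lambda$, with a larger error. Indeed, a path of $H$ is tracked in $H$ with factor $R$ and error $R|H|$ by the path that makes $R-1$ extra turns around every popped cycle.

\begin{lemma}\label{glue}
Let $G$ and $H$ be components. Suppose that every subcomponent of $H$ is dominated by $G$ or has a closed path with count in $\Gamma^\circ(G)$. Then $H\preceq G$.
\end{lemma}

\begin{proof}
By induction on the number of edges, we may assume that $G$ dominates all proper subcomponents of $H$, with a common factor $\lambda$ and a common error. We may also assume that $H$ has a closed path $w$ with $\psi(w)\in\Gamma^\circ(G)$. Then $\Gamma(H)\subseteq\Gamma(G)$. Indeed, a cycle of $H$ is either a proper subcomponent or all of $H$, and in the second case $w$ is a power of it.

Call a set $Z$ of cycles of $H$ \emph{full} if it covers all edges of $H$, and let $\psi(Z)$ be the sum of their counts. For full $Z$ and large $k$ we have $k\psi(Z)-\psi(w)\in\Gamma(H)$. Hence $\psi(Z)\in\Gamma^\circ(G)$.

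Fix a node $o$ of $G$. There is $B_0$ such that every point of $\Gamma(G)$ is within $B_0$ of the count of a closed path at $o$. To see this, round down the coefficients of the cycles and attach the cycles to a fixed closed path through all nodes.

Let $R$ be a large integer, to be chosen below, and let $p$ be an infinite path of $H$. We track $p$ with factor $\lambda R$. The idea is to set aside a few turns around each cycle and spend them on correcting errors.

\textbf{Phases.} Run the stack decomposition of $p$ and cut $p$ into phases. A phase ends as soon as the set of cycles popped during it is full. Let $Z_j$ be this set for phase $j$. There may be a last, infinite phase.

Form a path $\hat p$ from $p$ by adding $R-1$ extra turns after every pop, except after the first pop of each cycle in each phase. Let $\hat p_j$ be the part of $\hat p$ that corresponds to phase $j$. If a prefix $r$ of $p$ ends in phase $j$ and $\hat r$ is the corresponding prefix of $\hat p$, then
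\begin{equation}\label{phase}
R\psi(r)=\psi(\hat r)+(R-1)\sum_{i<j}\psi(Z_i)+O(R),
\end{equation}
with an implied constant depending only on $H$. The error comes from the stack and from the first pops of the current phase.

\textbf{Tracking one phase.} Let $E_j$ be the union of the cycles popped in phase $j$, leaving out the pop that ends the phase. It does not contain all edges of $H$. All extra turns in $\hat p_j$ stay in $E_j$. At most $|H|$ steps of $\hat p_j$ are outside $E_j$: such a step is the last one of the phase, or stays on the stack until the last step, or stays on it forever.

Since $E_j$ is a union of cycles, each path in $E_j$ stays in one proper subcomponent of $H$. So $\hat p_j$ consists of at most $|H|+1$ paths in proper subcomponents and at most $|H|$ further edges. Track these paths in $G$ and join the results by shortest paths. We obtain a path $p'_j$ from $o$ that tracks $\hat p_j$ with factor $\lambda$ and some error $B$. If the phase is finite, we let $p'_j$ end at $o$ and have $\|\lambda\psi(\hat p_j)-\psi(p'_j)\|\le B$. The constant $B$ depends neither on $R$ nor on $p$.

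\textbf{Corrections.} After each finite $p'_j$ we insert a closed path $r_j$ at $o$, so that the vector
\[
\varepsilon_j=\lambda\psi(\hat p_1\ldots\hat p_j)+\lambda(R-1)\sum_{i\le j}\psi(Z_i)-\psi(p'_1r_1\ldots p'_jr_j)
\]
has norm at most $B_1=B_0+\lambda|H|$. We start with $\varepsilon_0=0$. Given $r_1,\ldots,r_{j-1}$, we need $\psi(r_j)$ to be within $B_1$ of
\[
\tau=\varepsilon_{j-1}+\big(\lambda\psi(\hat p_j)-\psi(p'_j)\big)+\lambda(R-1)\psi(Z_j).
\]
Modulo the span of $\Gamma(G)$, the vector $\tau$ is $\lambda$ times the count of a path of $H$. So some $\tau'$ in this span is within $\lambda|H|$ of $\tau$. Then $\tau'$ is within $B_1+B+\lambda|H|$ of $\lambda(R-1)\psi(Z_j)$. There are finitely many full sets, and their counts are in $\Gamma^\circ(G)$. Hence we can choose $R$ so large that $\tau'$ always belongs to $\Gamma(G)$. The required $r_j$ exists by the choice of $B_0$.

By~\eqref{phase}, the infinite path $p'_1r_1p'_2r_2\ldots$ tracks $p$ with factor $\lambda R$ and an error that does not depend on $p$.
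\end{proof}

\section{The Gap Theorem}\label{sec:gap}

The two cases of Theorem~\ref{gap} exclude each other. Throughout the proof, $W$ satisfies the assumptions of the theorem and case (2) fails. This means that $\liminf\gen_W(n)/n=0$. As $\gen_W$ is non-decreasing, all its values are finite.

Take an infinite path in a graph over $T$, and prefix its coloring by a word that leads $T$ to the state of its first node. Call the path \emph{good} if the result belongs to $W$. Since $W$ is counting, this does not depend on the word chosen, and goodness is unaffected by adding and removing finite prefixes. Let $\F_W$ be the set of components all of whose infinite paths are good.

\subsection{Detours}

An edge $e$ of a component $H$ is \emph{forced} if it is not a loop and is the only edge leaving its source. Let $u$ be a closed path of $T$ at the state of the target of $e$.

A \emph{cover} of $H$ is a component $\tilde H$ with a homomorphism to $H$ that preserves states and colors and is bijective on the edges leaving each node. Every path of $H$ lifts to $\tilde H$. A \emph{modification} of $(H,e,u)$ is obtained from a cover $\tilde H$ as follows. Choose $M\ge1$ and a set of edges above $e$, possibly empty. Replace each of them by a path that reads the transition of $e$ and then $u^M$. The \emph{ratio} of the modification is $|\tilde H|/M$.

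Let $H[e,u,m]$ be the modification that inserts $u$ after every $m$-th traversal of $e$. Its cover is $H\times\mathbb Z_m$, where the second coordinate counts traversals of $e$, and one edge is replaced. For every $M$ we have
\begin{equation}\label{batch}
H[e,u^M,mM]\preceq H[e,u,m].
\end{equation}
Indeed, along the same path of $H$, the numbers of copies of $u$ inserted by these two graphs differ by at most $M+1$.

The next definition states what we need from sublinear memory, in a form that can be passed to smaller dimensions.

\begin{definition}
A \textbf{family} is a set of components closed downwards under $\preceq$. A family $\F$ is \textbf{tame in} a subspace $U$ if the following holds whenever $H$ lies in $U$, $\psi(u)\in U$ and $H[e,u,m]\in\F$. For every $\eta>0$ and every finite set $Y$ of components outside $\F$, some modification of $(H,e,u)$ of ratio at most $\eta$ dominates no member of $Y$.
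\end{definition}

A family that is tame in $U$ is tame in every subspace of $U$.

\begin{lemma}\label{tame}
$\F_W$ is a family, and it is tame in $\R^\Delta$.
\end{lemma}

\begin{proof}
Let $H\preceq G\in\F_W$. An infinite path $p$ of $H$ is tracked by a good path $p'$, with some factor $\lambda$. The corresponding words satisfy $\alpha\sim_\lambda\beta$. Under (a), it follows that $p$ is good. Under (b), applied to $H$ with an initial path from $q_0$, it is enough to consider ultimately periodic $p$. Then $\psi_n(\alpha)=nf+O(1)$ for some vector $f$. Hence $\psi_n(\beta)=nf+O(1)$ and $\alpha\sim_1\beta$, so $p$ is good again.

Now let $H[e,u,m]\in\F_W$. We turn $H$ into an arena. Add a detour from the source of $e$ to its target that reads the transition of $e$ and then $u^M$. Add an initial path from a node with state $q_0$ into $H$. Give the source of $e$ to Protagonist and all other nodes to Antagonist. The arena has at most $|H|+|Q|+M|u|$ nodes, where $|u|$ is the length of $u$.

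By~\eqref{batch}, Protagonist wins from the initial node by taking the detour on every $mM$-th occasion. Given a large $n$, put $M=\lfloor(n-|H|-|Q|)/|u|\rfloor$. She then also wins with $k=\gen_W(n)$ states. Consider the reachable pairs (node of $H$, state), and treat a detour as a single edge. A bottom part of this graph is a cover of $H$ with at most $k|H|$ nodes.

Restoring the detours, we get a modification of ratio at most $k|H|/M$. Its infinite paths are suffixes of winning plays. So it belongs to $\F_W$ and dominates nothing outside $\F_W$. Finally, $k|H|/M$ is arbitrarily small for suitable $n$.
\end{proof}

\subsection{Saturation}\label{sec:sat}

In this subsection we fix a family $\F$ that is tame in $U$, and a component $G\in\F$ that lies in $U$. Among the members of $\F$ that lie in $U$ and dominate $G$, choose $G_0$ whose cone has the largest dimension. Let $V\subseteq U$ be the span of $\Gamma(G_0)$, and let $\Sigma\subseteq\Delta$ be the set of transitions read by $G_0$. Let $g$ be a closed path through all edges of $G_0$, so that $\psi(g)\in\Gamma^\circ(G_0)$.

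The vectors of $V$ are circulations in $T$ supported in $\Sigma$, and $\Sigma$ is strongly connected. By Euler's theorem, an integer circulation that is positive on $\Sigma$ and zero elsewhere is the count of a closed path of $T$. This path can start at any state incident to $\Sigma$.

Let $X$ be a finite list of components that read only transitions from $\Sigma$. A \emph{necklace} $N(X)$ is built from a cycle reading $g^{|X|+2}$, called the \emph{ring}, and from disjoint copies of $G_0$ and of the members of $X$. Each copy is attached by identifying one of its nodes with a ring node that has the same state. Different copies are attached at different nodes.

A subcomponent of $N(X)$ either contains the ring or is inside one attached copy. Lemma~\ref{glue} therefore gives:
\begin{equation}\label{neck}
\text{if $G'$ lies in $V$ and dominates $G_0$ and all members of $X$, then $N(X)\preceq G'$.}
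\end{equation}
Thus, for lists lying in $V$, the points of attachment do not matter up to domination, and $N(X)$ is monotone in $X$. Also, $N(\varnothing)\preceq G_0$, so $N(\varnothing)\in\F$.

By Zorn's lemma, there is a maximal set $\I$ of components lying in $V$ such that $N(X)\in\F$ for every finite $X\subseteq\I$. Let $\Gamma$ be the convex cone generated by the cones of the members of $\I$. Let $\Gamma^\circ$ be its interior in $V$, and let $\overline\Gamma$ be its closure. When a component $H$ with a distinguished forced edge $e$ is put on a necklace, we attach it at the target of $e$, so that $e$ stays forced.

\begin{lemma}\label{ideal}
\begin{enumerate}[(i)]
\item $\I$ is a family, $\I\subseteq\F$, and $G,G_0\in\I$. In particular, $\psi(g)\in\Gamma^\circ$.
\item Let $H$ lie in $V$. If each subcomponent of $H$ belongs to $\I$ or has a closed path with count in $\Gamma^\circ$, then $H\in\I$.
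\item If $H[e,u,m]\in\I$ and $X\subseteq\I$ is finite, then $N(X,H)[e,u,m]\in\I$.
\item $\I$ is tame in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $H\preceq N(X)$ for some finite $X\subseteq\I$. Then $H$ lies in $V$. For every finite $X'\subseteq\I$, property~\eqref{neck} gives $N(X',H)\preceq N(X\cup X')\in\F$. So $H\in\I$ by maximality. Together with $H\preceq N(H)$, this proves (i).

For (ii), choose a finite $X\subseteq\I$ containing all subcomponents of $H$ that belong to $\I$. For each other subcomponent, fix a closed path with count in $\Gamma^\circ$. A point of $\Gamma^\circ$ is interior to the convex hull of finitely many points of $\Gamma$. So we can enlarge $X$ until all these counts are in $\Gamma^\circ(N(X))$. Then $H\preceq N(X)$ by Lemma~\ref{glue}.

The graph in (iii) is $H[e,u,m]$ with $m$ copies of the rest of the necklace attached at single nodes. So it lies in $V$. Each of its subcomponents contains a copy of the ring or is inside a copy of a member of $\I$. Thus (ii) applies.

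For (iv), let $H$ lie in $V$, let $\psi(u)\in V$ and let $H[e,u,m]\in\I$. Take $\eta>0$ and a finite set $Y$ of components outside $\I$. All modifications of $(H,e,u)$ lie in $V$, so we may discard the members of $Y$ that do not. By maximality and monotonicity, there is a finite $X\subseteq\I$ such that $N(X,J)\notin\F$ for all $J\in Y$.

By (iii) and the tameness of $\F$, some modification $N^*$ of $(N(X,H),e,u)$ of ratio at most $\eta$ dominates none of the $N(X,J)$. It lies in $V$. It dominates $G_0$ and the members of $X$, because their paths avoid $e$ and hence lift to $N^*$.

In the cover underlying $N^*$, keep only the nodes and edges above $H$, and take a bottom part. This is a cover of $H$. With its replaced edges, it forms a subcomponent $H^*$ of $N^*$ that is a modification of $(H,e,u)$ of ratio at most $\eta$. If $H^*$ dominated some $J\in Y$, then~\eqref{neck} would give $N(X,J)\preceq N^*$, a contradiction.
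\end{proof}

The next lemma is used twice, once for $\F$ and once for $\I$.

\begin{lemma}\label{exchange}
Let $(\F',U')$ be $(\F,U)$ or $(\I,V)$. Suppose that $H[e,u,m]\in\I$, that $\psi(u)\in U'$, and that $H$ lies in $V'=V+\R\psi(u)$. Let $Z$ be a cycle with count $\psi(u)+\psi(g)$. Then $N(H)\in\F'$ or $N(Z)\in\F'$.
\end{lemma}

\begin{proof}
Assume that neither holds. By Lemma~\ref{ideal}(iii), $N(H)[e,u,m]\in\F'$. So for every $\eta>0$ some modification $N^*$ of $(N(H),e,u)$ of ratio at most $\eta$ dominates neither $N(H)$ nor $N(Z)$. It lies in $V'$ and dominates $G_0$. At least one edge was replaced, since a cover of $N(H)$ dominates $N(H)$.

Take a cycle of the cover through a replaced edge. In $N^*$ its count is $jM\psi(u)+\psi(w)$, where $j\ge1$ and $w$ is a closed path of $N(H)$ of length at most $\eta M$. Hence $\psi(u)+z\in\Gamma(N^*)$ for some $z\in V'$ with $\|z\|\le\eta$.

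Write $z=z_0+t\psi(u)$ with $z_0\in V$, taking $t=0$ if $\psi(u)\in V$. Both $z_0$ and $t$ tend to zero with $\eta$, and
\[
\psi(u)+\psi(g)=\frac{\psi(u)+z}{1+t}+\Big(\psi(g)-\frac{z_0}{1+t}\Big).
\]
For small $\eta$, the second summand is in $\Gamma^\circ(G_0)$. The first is in $\Gamma(N^*)$ and spans $V'$ together with $V$. Therefore $\psi(u)+\psi(g)\in\Gamma^\circ(N^*)$.

A subcomponent of $N(Z)$ either contains $Z$ or is inside a copy of a necklace on $G_0$ alone. In the second case it is dominated by $G_0$, and so by $N^*$. Lemma~\ref{glue} gives $N(Z)\preceq N^*$, a contradiction.
\end{proof}

\begin{lemma}\label{full}
If a closed path $w$ of $T$ uses only transitions from $\Sigma$ and $\psi(w)\in U$, then $\psi(w)\in V$.
\end{lemma}

\begin{proof}
Suppose that $\psi(w)\notin V$, and let $k$ be large. Let $H$ be a cycle with count $k\psi(g)-\psi(w)$, and let $e$ be any of its edges. Take $u$ with count $k\psi(g)+\psi(w)$. Then $H[e,u,1]$ is a cycle with count $2k\psi(g)$, so it belongs to $\I$ by Lemma~\ref{ideal}(ii). By Lemma~\ref{exchange}, $N(H)$ or $N(Z)$ belongs to $\F$. Both lie in $U$, dominate $G$, and have cones of larger dimension than $V$. This contradicts the choice of $G_0$.
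\end{proof}

We can now describe $\I$. Let $P$ be the set of vectors of $V$ that are positive on $\Sigma$. It is a convex cone, open in $V$. A linear functional $h$ on $\R^\Delta$ assigns weights to edges and paths through their counts. Call a component \emph{$h$-null} if all its cycles have weight zero.

\begin{lemma}\label{half}
Either $P\subseteq\Gamma^\circ$, or there is a linear functional $h$, nonnegative on $\Gamma$ and not identically zero on $V$, with the following property. If $H$ lies in $V$, all its cycles have nonnegative weight, and all its $h$-null subcomponents belong to $\I$, then $H\in\I$.
\end{lemma}

\begin{proof}
We first show:
\begin{equation}\label{drop}
\text{if $H$ lies in $V$, $\psi(u)\in V\setminus\overline\Gamma$ and $H[e,u,m]\in\I$, then $H\in\I$.}
\end{equation}
Choose $M$ with $M\psi(u)+\psi(g)\notin\Gamma$. By~\eqref{batch}, $H[e,u^M,mM]\in\I$. Apply Lemma~\ref{exchange} to this graph and to $(\I,V)$. The alternative $N(Z)\in\I$ is excluded by the choice of $M$. So $N(H)\in\I$, and $H\in\I$.

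Let $O=P\setminus\overline\Gamma$. Since $\Gamma$ is convex, the interior of $\overline\Gamma$ in $V$ is $\Gamma^\circ$. So if $O$ is empty, then $P\subseteq\Gamma^\circ$. Assume that $O$ is not empty.

\textbf{The set $O$ is convex.} It is an open cone, so it suffices to show that it is closed under addition. Suppose that $a,b\in O$ and $a+b\in\overline\Gamma$. Adding a small multiple of $\psi(g)$ to $a$, we may assume that $a+b\in\Gamma^\circ$. These conditions are open and $V$ is spanned by integer vectors. So we may assume that $a$ and $b$ are integer, with $\|b\|\ge2$.

Let $H$ be a cycle with count $b$, let $e$ be one of its edges, and let $u$ have count $a$. Then $H[e,u,1]\in\I$ by Lemma~\ref{ideal}(ii). By~\eqref{drop}, $H\in\I$. Hence $b\in\Gamma$, a contradiction.

Thus $O$ and $\Gamma^\circ$ are disjoint open convex cones in $V$. Some linear functional $h$ is positive on $\Gamma^\circ$ and negative on $O$. The open set $P\cap\{h>0\}$ misses $O$, so it is contained in $\overline\Gamma$. Therefore
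\begin{equation}\label{positive}
P\cap\{h>0\}\subseteq\Gamma^\circ .
\end{equation}

\textbf{The property of $h$.} Let $H$ be as in the statement, and fix a potential for it. A subcomponent is $h$-null exactly when all its edges have reduced weight zero.

We need forced edges, so we replace $H$ by a graph $H'$ in which moves are chosen two at a time. For each path of length two in $H$, join its endpoints by a copy of this path through a new \emph{middle} node. Delete the original edges, and let $H'$ be the part reachable from a fixed original node. It is strongly connected: if $p$ has even length and $p'$ leads back from its end to its start, then $p'$ or $p'pp'$ is a return path of even length when $p'$ has even or odd length, respectively.

Every infinite path of $H$ is a suffix of the projection of a path of $H'$, after a prefix of length less than $|H|$. So $H\preceq H'$, and it suffices to prove that $H'\in\I$. Pull the potential back to $H'$. An $h$-null subcomponent of $H'$ projects onto an $h$-null subcomponent of $H$, and therefore belongs to $\I$.

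Suppose that $H'\notin\I$, and let $K\notin\I$ be a subcomponent of $H'$ with the fewest edges. It is not $h$-null, so one of its edges has reduced weight $\gamma>0$. This edge is incident to a middle node. Let $e$ be the edge leaving that node. It is forced, and a closed path of $K$ that traverses $e$ exactly $i$ times has weight at least $i\gamma$. Choose $u$ with $\psi(u)\in O$, and choose $m$ with $m\gamma+h(\psi(u))>0$.

Consider a subcomponent of $K[e,u,m]$. If it has no edge above $e$, it is a copy of a proper subcomponent of $K$ and belongs to $\I$. Otherwise, for some $j\ge1$, it has a closed path with $jm$ traversals of $e$ and $j$ copies of $u$. The count of this path is in $P$ and has positive weight, so it is in $\Gamma^\circ$ by~\eqref{positive}. Lemma~\ref{ideal}(ii) gives $K[e,u,m]\in\I$. Then~\eqref{drop} gives $K\in\I$, a contradiction.
\end{proof}

\subsection{Merging nodes}

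A \emph{record} is a pair $(q,\pi)$, where $q\in Q$ and $\pi$ is an ordering of $\Delta$. On reading a color $c$, we replace $q$ by $\delta(q,c)$ and move $(q,c)$ to the front of $\pi$. With initial state $(q_0,\pi_0)$ for an arbitrary $\pi_0$, this is a chromatic memory structure with $|Q|\cdot|\Delta|!$ states. It is the \emph{latest appearance record} of Theorem~\ref{gap}. If a word leads from $(q,\pi)$ back to $(q,\pi)$, then the transitions it uses form an initial segment of $\pi$.

A component is \emph{recorded} if each node carries a record extending its state, and the records are updated correctly along the edges. For nodes $x\ne y$ with the same record, let $G_{x\to y}$ be obtained from $G$ by adding an edge $(s,c,y)$ for each edge $(s,c,x)$. A closed path of $G_{x\to y}$ that uses a new edge splits, after a cyclic shift, into copies of paths of $G$ from $y$ to $x$.

\begin{lemma}\label{merge}
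Let $\F$ be a family that is tame in $U$. Let $G\in\F$ be recorded, and let $x\neq y$ be nodes with the same record. Suppose that $G$ lies in $U$ and that the counts of all paths from $x$ to $y$ belong to $U$. Then $G_{x\to y}\in\F$ or $G_{y\to x}\in\F$.
\end{lemma}

\begin{proof}
We use induction on $\dim U$, for all families at once. No component lies in the zero space, so the base case is vacuous.

Apply Section~\ref{sec:sat} to $\F$, $U$ and $G$. Paths of $G$ between $x$ and $y$ read closed paths of $T$ within $\Sigma$, and their counts are in $U$. By Lemma~\ref{full}, these counts are in $V$. So both $G_{x\to y}$ and $G_{y\to x}$ lie in $V$.

We claim that there is a linear functional $h$, not identically zero on $V$ and nonnegative on $\Gamma(G)$, with the following property:
\begin{quote}
$(*)$ each of $G_{x\to y}$ and $G_{y\to x}$ belongs to $\I$, provided that its cycles have nonnegative weight and its $h$-null subcomponents belong to $\I$.
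\end{quote}
In the second case of Lemma~\ref{half}, take the functional given there. Now suppose that $P\subseteq\Gamma^\circ$. Let $t$ be the last element of $\Sigma$ in the ordering carried by $x$ and $y$, and let $h$ be the $t$-th coordinate. Subcomponents without new edges belong to $\I$, as $G$ does. A subcomponent that has a new edge and is not $h$-null has a closed path through $x$ or $y$ that reads $t$. This path returns to the same record, so it reads all of $\Sigma$, and its count is in $P$. Thus $(*)$ follows from Lemma~\ref{ideal}(ii).

Let $d(a,b)$ be the least weight of a path of $G$ from $a$ to $b$. If $d(y,x)>0$, then every closed path of $G_{x\to y}$ with a new edge has positive weight. Its $h$-null subcomponents are then inside $G$, and $(*)$ gives $G_{x\to y}\in\I\subseteq\F$. The case $d(x,y)>0$ is symmetric.

Otherwise, $d(x,y)+d(y,x)\ge0$ forces $d(x,y)=d(y,x)=0$. Take the potential $\varphi=d(x,\cdot)$, so that $\varphi(x)=\varphi(y)=0$. Call an edge \emph{tight} if its reduced weight is zero. The nodes $x$ and $y$ belong to the same strongly connected component $G'$ of the graph of tight edges.

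We have $G'\in\I$. Moreover, $G'$ lies in $U'=V\cap\ker h$, and its paths from $x$ to $y$ have counts in $U'$. The family $\I$ is tame in $U'$, and $\dim U'<\dim U$. By induction and symmetry, we may assume that $G'_{x\to y}\in\I$.

Each new edge of $G_{x\to y}$ has the same reduced weight as its original. So all cycles of $G_{x\to y}$ have nonnegative weight, and its $h$-null subcomponents consist of tight edges. Consider such a subcomponent with a new edge. Each of its edges is on a closed path through a new edge. Hence this edge, or its original, is on a tight path of $G$ from $y$ to $x$, and so belongs to $G'$. The subcomponent is therefore inside $G'_{x\to y}$ and belongs to $\I$. By $(*)$, $G_{x\to y}\in\I\subseteq\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
Let $\mathcal A$ be an arena, and let $\mathcal B$ be its product with the latest appearance record. This is a graph over $T$, and we declare its good paths winning. It suffices to find an optimal positional strategy in $\mathcal B$, since from the nodes with the initial record the good paths are exactly those colored by elements of $W$.

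Consider a subarena of $\mathcal B$ in which Protagonist wins from a node $v$. Add an initial path that leads $T$ from $q_0$ to the state of $v$. She wins the resulting arena for $W$, and she does so with finite memory. Hence the subarena has a winning strategy graph. Choose one, $G$, with the fewest nodes. It inherits records from $\mathcal B$ and belongs to $\F_W$.

Suppose that two nodes $x\ne y$ of $G$ are above the same node of $\mathcal B$. By Lemmas~\ref{tame} and~\ref{merge}, we may assume that $G_{x\to y}\in\F_W$. Delete $x$ from $G_{x\to y}$. Every edge into $x$ has a copy going to $y$, so the remaining nodes keep lifts of all the arena edges they had. A bottom part of what remains is a winning strategy graph with fewer nodes than $G$, a contradiction.

Thus $G$ has width 1, and Lemma~\ref{attr} gives an optimal positional strategy in $\mathcal B$.
\end{proof}

\begin{remark}\label{linear}
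\textup{Linear growth does occur. Let $C=\{+1,-1\}$, and let $W$ require the partial sums to be bounded. This condition is homogeneous, and $n+1\le\gen_W(n)\le2n$.}

\textup{For the lower bound, give Protagonist a node with a loop $+1$ and a cycle of $n$ edges $-1$. A finite-memory play is ultimately periodic, and it visits this node in pairwise different states during its shortest period of pairs (node, state). A period of sum zero has at least $n+1$ visits.}

\textup{For the upper bound, restrict the arena to her winning nodes. By the positional determinacy of mean-payoff games~\cite{em}, she has a positional strategy there under which all cycles are nonnegative, and another under which all cycles are nonpositive. She uses the first while the sum is at most $0$, and the second otherwise. The sum stays in $(-n,n]$, so $2n$ states suffice.}
\end{remark}

\begin{remark}\label{stutter}
\textup{Invariance under repeating colors is not enough for Theorem~\ref{gap}. By~\cite[Propositions 1 and 2]{koz}, the Rope Ladder condition $\RL$, with all monotone maps as colors, has $\genmem(\RL)=2$, and its restriction to a certain set $C_0$ of five maps has infinite chromatic memory complexity. Add the identity map to $C_0$. Let $W$ consist of the sequences that belong to $\RL$ after every color equal to its predecessor is replaced by the identity.}

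\textup{Repeating colors does not affect $W$. Storing the previous color shows that $\genmem(W)\le12$. Inserting an identity edge after every edge of an arena over $C_0$ shows that $\chrmem(W)=+\infty$.}
\end{remark}

\section{The ``Toll'' Condition}\label{sec:def}

Let $C=\{0,1,2,\$\}$. We call $\$$ a \emph{coin}. For $i\in\{0,1,2\}$, define a weight $w_i$ by $w_i(i)=1$, $w_i(\$)=0$, and $w_i(j)=-2$ for the two remaining colors $j$. A finite or infinite word is \emph{$(i,L)$-led} if each of its finite factors has $w_i$-weight at least $-L$. Informally, the color $i$ keeps a two-thirds majority in it.

An \emph{$L$-trip} is a non-empty word that consists of a $(1,L)$-led or $(2,L)$-led piece followed by a $(0,L)$-led piece. Either piece may be empty, and the last non-empty piece may be infinite. The \emph{type} of a position is the color $i$ leading its piece. When a sequence is cut into trips, we \emph{mark} the first position of each trip except the first one.

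\begin{definition}
A sequence belongs to $\toll_L$ if it can be cut into $L$-trips so that, in every finite factor, the number of marks exceeds the number of coins by at most $L$. The \textbf{Toll} condition is $\toll=\bigcup_{L\ge1}\toll_L$.
\end{definition}

Thus every trip costs one coin, and a bounded debt is allowed. Each $\toll_L$ is closed under taking suffixes.

The condition is counting over the one-state automaton. Indeed, let $\alpha\sim_1\beta$ and $\alpha\in\toll$. Cut $\beta$ at the same positions as $\alpha$, with the same types. The weights and the numbers of coins in corresponding factors differ by a bounded amount, so $\beta\in\toll$.

Both bounds below use the next lemma.

\begin{lemma}\label{types}
Fix a cutting that witnesses $\alpha\in\toll_L$, and put $R_L=(2L+2)(L+1)$.
\begin{enumerate}[(i)]
\item Let $z$ be a non-empty word without coins such that $w_i(z)\ge0$. Then $w_j(z)<0$ for $j\ne i$, and every occurrence of $z^{R_L}$ in $\alpha$ contains a position of type $i$.
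\item If a position of type $i$ precedes a position of type $j\notin\{0,i\}$, then some position after the first and not after the second is marked.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the color $i$ fills at least two thirds of $z$. So $j$ fills at most one third, and $w_j(z)\le-1$. An occurrence of $z^{R_L}$ has no coins, so it has at most $L$ marks and meets at most $2L+2$ pieces. Split it into $2L+2$ copies of $z^{L+1}$. One of them is inside a single piece. Its $w_j$-weight is below $-L$ for each $j\neq i$, so this piece has type $i$.

Statement (ii) holds because, within a trip, the type can change only to $0$.
\end{proof}

\section{Upper Bound on the General Memory}\label{sec:upp}

\begin{proposition}
$\genmem(\toll)\le2$.
\end{proposition}

Consider an arena in which Protagonist wins from some node. By Lemma~\ref{attr}, it suffices to find a winning strategy graph of width at most 2.

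\textbf{Fixing $L$.} The set $\toll_L$ consists of the sequences on which a certain nondeterministic finite automaton has an infinite run. This automaton guesses the pieces and their types. It keeps two counters in $\{0,\ldots,L\}$: the largest deficit of weight over the suffixes of the current piece, and the largest excess of marks over coins over the suffixes of the input. By the subset construction and K\H{o}nig's lemma, $\toll_L$ is recognized by a deterministic safety automaton.

The next step is a standard argument; compare~\cite[Claim 3.4]{os}. Take a strategy that wins from some node. We claim that, for some $L$ and some finite play, all continuations of this play consistent with the strategy are colored by elements of $\toll_L$. Otherwise, as $\toll_L$ is topologically closed, we could extend every finite play by a finite word that begins no element of $\toll_L$. Doing this for $L=1,2,\ldots$ gives a play outside every $\toll_L$, which is impossible.

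So Protagonist wins $\toll_L$ from some node. Safety games are positionally determined, so she does it with finite memory. We obtain a strategy graph $G$ all of whose infinite paths are colored by elements of $\toll_L$.

\textbf{Leaders.} A \emph{zone} is a strongly connected component, with at least one edge, of the graph obtained from $G$ by deleting the coin edges. Each zone has a \emph{leader}: a color $i$ such that all closed paths in the zone have $w_i\ge0$.

Indeed, otherwise we could join powers of closed paths into one closed path $z$ in the zone that has, for every $i$, a factor of $w_i$-weight below $-L$. But $z^\omega$ has no coins, so its cutting has finitely many marks and ends with an infinite led piece. This is a contradiction. The leader is unique by Lemma~\ref{types}(i).

Let each node also store the leader of the most recently visited zone, and pass to a bottom part of the resulting graph. We keep the name $G$. Each node $s$ now has a label $\mu(s)\in\{0,1,2\}$. In a zone, this label is the leader, and it changes only along edges that end in a zone.

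\textbf{Potentials.} Call an edge from $s$ to $t$ \emph{paid} if $\mu(t)\notin\{0,\mu(s)\}$. We claim that every closed path has at least as many coins as paid edges.

After each edge of the path that changes $\mu$, insert $R_L$ turns around a closed path in the zone just reached. Repeat the result forever. By Lemma~\ref{types}(i), each inserted stretch contains a position whose type is the current value of $\mu$. By Lemma~\ref{types}(ii), each paid edge, except possibly the first, accounts for a separate mark. If the claim failed, the excess of marks over coins would be unbounded.

Hence there is an integer potential $a$ such that every edge $(s,c,t)$ satisfies
\[
a(t)\le a(s)+[c=\$]-[\text{the edge is paid}],
\]
where brackets denote indicators. Next, consider the edges with $c\ne\$$ and $\mu(s)=\mu(t)$. A closed path of such edges is inside a zone with leader $\mu(s)$. So there is an integer potential $r$ such that $r(t)\le r(s)+w_{\mu(s)}(c)$ on all these edges.

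\textbf{The ladder.} Give each node the triple $\ell(s)=(a(s),\mu(s),r(s))$. Write $(a',\mu',r')\sqsubseteq(a,\mu,r)$ in each of the following cases:
\begin{itemize}
\item $a'<a$;
\item $a'=a$ and $\mu'=0\ne\mu$;
\item $a'=a$, $\mu'=\mu$ and $r'\le r$.
\end{itemize}
This partial order is a union of two chains, formed by the triples with $\mu\le1$ and by those with $\mu=2$. Let $\rho$ be the largest value of $r$ on $G$, and let the colors act on triples by
\[
\$\cdot(a,\mu,r)=(a+1,\mu,\rho),\qquad c\cdot(a,\mu,r)=(a,\mu,r+w_\mu(c))\quad\text{for }c\ne\$ .
\]
The two potential inequalities show that every edge $(s,c,t)$ satisfies
\begin{equation}\label{cert}
\ell(t)\sqsubseteq c\cdot\ell(s).
\end{equation}

Above each node of the arena, keep one node of $G$ for each minimal triple that occurs there. At most two nodes are kept. Redirect every edge to a kept node above the same arena node, whose triple is at most that of the old target. This preserves~\eqref{cert}. A bottom part of the graph on the kept nodes is a strategy graph of width at most 2.

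\textbf{The new graph is winning.} Let $K$ bound the differences between values of $a$, and between values of $r$. Take an infinite path. All its edges satisfy $a(t)\le a(s)+[c=\$]$. Start a new trip after each edge for which this inequality is strict. In any factor, the number of marks exceeds the number of coins by at most $K+1$.

On all edges of a trip except the last one, we have $a(t)=a(s)+[c=\$]$. So at most $K$ of these edges are coins. By~\eqref{cert}, along these edges $\mu$ stays the same or changes to $0$. Give each edge the type $\mu(s)$ of its source. Then the trip consists of a piece of type 1 or 2 followed by a piece of type 0, either of which may be empty.

In a piece of type $\mu$, every edge other than the coins and the last edge satisfies $r(t)\le r(s)+w_\mu(c)$, again by~\eqref{cert}. A factor of the piece splits into at most $K+1$ runs of such edges, some coins, and possibly the last edge. Its $w_\mu$-weight is thus at least $-K(K+1)-2$. The path is therefore colored by an element of $\toll$, and the proposition follows.

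\section{Lower Bound on the Chromatic Memory}\label{sec:low}

\begin{proposition}
$\chrmem(\toll)=+\infty$.
\end{proposition}

Fix $k$, put $n=k!$, and let
\[
z_1=1^{3n}2^{n},\qquad z_2=1^{n}2^{3n}.
\]
Every map $f$ of a set with at most $k$ elements to itself satisfies $f^n=f^{3n}$. So $z_1$ and $z_2$ act identically on the states of any chromatic memory structure with at most $k$ states. On the other hand, $w_i(z_i)>0$, and all powers of $z_i$ are $(i,2n)$-led.

Consider the arena with nodes $s,s_1,s_2,v,t_1,t_2,t$ and the following edges and paths, where each path has its own inner nodes:
\begin{itemize}
\item coin edges from $s$ to $s_1$ and to $s_2$;
\item for $i=1,2$, paths colored by $z_i$ from $s_i$ to $s_i$, from $s_i$ to $v$, from $v$ to $t_i$, and from $t_i$ to $t_i$;
\item edges colored by $0$ from $t_1$ and $t_2$ to $t$, from $t$ to $t$, and from $t$ to $s$.
\end{itemize}
Only $v$ belongs to Protagonist. A round from $s$ to $s$ is colored by $\$\,z_i^{a}z_j^{b}0^{c}$. Antagonist chooses $i$ and the exponents, and Protagonist chooses $j$ after seeing $i$.

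Protagonist wins from $s$ by always taking $j=i$. Each round, including a last infinite round if there is one, is then a single $2n$-trip that starts with a coin.

Now take a strategy with at most $k$ states of chromatic memory. In round $m$, Antagonist uses $a=b=c=m+1$. The state of the memory at $v$ does not depend on his choice of $i$ in this round, and hence neither does $j$. So he can choose $i\ne j$.

Suppose that the resulting sequence belongs to $\toll_L$. By Lemma~\ref{types}(i), every round with $m\ge R_L$ contains positions of types $i$, $j$ and $0$, in this order. By Lemma~\ref{types}(ii), there is a mark between the first two. There is another mark between the third and the position of type 1 or 2 chosen first in the next round. Thus $m'$ consecutive late rounds contain at least $2m'-1$ marks and only $m'$ coins. This is impossible for $m'>L+1$.

So the strategy loses from $s$, and $\chrmem(\toll)>k$ for every $k$. A one-state memory structure is chromatic, so we also get $\genmem(\toll)>1$. This completes the proof of Theorem~\ref{sep}.

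\end{document}
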